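# Every Replica Counts: A Strict Hierarchy for Replicated Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated Simulated Annealing runs $y$ coupled Metropolis chains in order to find robust minima of an energy on $N$ binary variables. Its convergence theory suggests that the gain over ordinary annealing is small. We show that a single replica can make the difference between linear and exponential running time. For every $k\ge2$ we construct an energy that $k$ replicas minimize in $O(N)$ steps, while fewer replicas need $e^{cN}$ steps, however temperature and coupling are scheduled. For even $k\ge4$, exponential time is also needed with $k+1$ replicas. We also determine how deep the algorithm can enter a dense region. If the minima form a Hamming ball of radius $\varepsilon N$, the replicas stay at its boundary in equilibrium, whereas the best schedule of subexponential length takes them to distance of order $\varepsilon^{\lfloor y/2\rfloor}N$ from its centre.

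## 1 Introduction

Training a network with binary weights means minimizing a rugged function $E$ on $\{-1,+1\}^N$, and not all minimizers are equally useful. Baldassi et al. [2] argued that the good ones lie in dense regions of minima, and proposed Replicated Simulated Annealing to find them. In this algorithm $y$ copies of the system, the replicas, are annealed together at inverse temperature $\beta$ and attract each other with strength $\gamma$. Increasing $\gamma$ during the run is called scoping.

Gripon, Löwe and Vermet [6] analyzed the algorithm on an infinite time horizon. They gave cooling schedules under which it converges, governed by a barrier height $m$ as in the theory of Holley and Stroock [8]. They found that the limit can favour dense regions when $\gamma$ is fixed, but is uniform on the minima when $\gamma\to\infty$. From this and from their experiments they concluded that replication brings only a modest gain.

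This leaves open how much can be gained in finite time by an arbitrary schedule, and how the gain depends on $y$. In simulations, three replicas perform well on the perceptron [2]. For planted colouring, Angelini and Ricci-Tersenghi [1] observe that two replicas suffice and that further ones do not seem to help. The following example shows why the number of replicas can nevertheless matter.

**Example 1.1.** Take a perceptron with a single pattern $\xi$, which has to be classified with margin $\langle W,\xi\rangle\ge(1-2\varepsilon)N$. As in [2, 6], let the energy be the number of weights that must be changed to achieve this. The minima form the Hamming ball of radius $\varepsilon N$ around $\xi$. The most robust minimum is the centre, but inside the ball the energy gives no hint where it is.

Uncoupled replicas stop at the boundary, each with its own fraction $\varepsilon$ of wrong weights. If a strong coupling is now switched on, they take a vote in every coordinate. Only the coordinates in which about half of them are wrong can remain wrong, and these form a fraction of order $\varepsilon^{\lfloor y/2\rfloor}$.

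The difficulty is to exclude that a cleverer schedule, for instance one that repeats the vote exponentially often, does as well with fewer replicas. We prove that no schedule improves on the order $\varepsilon^{\lfloor y/2\rfloor}$ in this example (Theorem 4.1). Our main result, Theorem 3.1, separates every number $k\ge2$ of replicas from all smaller ones, and every even $k\ge4$ also from $k+1$.

The closest earlier results that we know concern other algorithms. Crosson and Harrow [4] proved that simulated quantum annealing, which couples polynomially many replicas in a ring, can be exponentially faster than Simulated Annealing. For evolutionary algorithms, Storch [11] proved a hierarchy in the population size, and Lengler and Zou [9] showed that larger populations can be much slower. The use of a majority vote to cross a region without useful gradient is known from Friedrich et al. [5]. We are not aware of an earlier separation between two fixed numbers of coupled Metropolis chains that holds for all schedules.

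The paper is organized as follows. Section 2 defines the algorithm and collects our tools. Section 3 proves the hierarchy, Section 4 returns to Example 1.1, and Section 5 concludes.

## 2 Replicated Simulated Annealing

We write $0$ for the spin $+1$ and $1$ for the spin $-1$. Thus $\Sigma=\{0,1\}^N$, and $|\sigma|$ is the number of ones in $\sigma$. Given replicas $\sigma^1,\dots,\sigma^y$, we call a pair $(a,i)$ a *site*. The $y$ sites with the same $i$ form a *column*, which contains $j_i=\sum_a\sigma_i^a$ ones. The measure studied in [2, 6] is
$$\overline Q_{\beta,\gamma}(\{\sigma^a\})\propto \exp\Big(-\beta\sum_{a=1}^yE(\sigma^a)\Big)\prod_{i=1}^N\cosh\big(\gamma(y-2j_i)\big).$$

The annealing process starts from the uniform distribution on $\Sigma^y$. To pass from time $t$ to $t+1$, it selects one of the $M:=Ny$ sites uniformly and draws $\zeta$ uniformly from $[0,1]$. It flips the site if $\zeta$ is at most the Metropolis acceptance probability for $\overline Q_{\beta_t,\gamma_t}$. We call $M$ steps a *sweep*.

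A *schedule* is any deterministic sequence $(\beta_t,\gamma_t)\in[0,\infty)^2$. It may depend on $E$ and $N$, and need not be bounded or monotone. For $y=1$ the process is ordinary Simulated Annealing.

We call a flip $0\to1$ a *birth* and a flip $1\to0$ a *death*. Suppose that $l$ of the other sites in the column carry a one. Let $D$ be the energy of the replica with a one at the selected site, minus its energy with a zero there. Then a birth is accepted with probability $\min(1,\omega)$ and a death with probability $\min(1,1/\omega)$, where
$$\omega=e^{-\beta D}r_l,\qquad r_l=\frac{\cosh(\gamma(y-2l-2))}{\cosh(\gamma(y-2l))}.\tag{1}$$
Since $\log\cosh$ is convex, $r_l$ is nondecreasing in $l$. Throughout we put $\ell=\lfloor y/2\rfloor$. Then
$$e^{-2\gamma}\le r_l\le\min(1,2e^{-2\gamma})\quad\text{for }l<\ell,\qquad r_l\ge1\quad\text{for }l\ge\ell.\tag{2}$$

The number $y$ is fixed and $N$ is large. An event has *overwhelming probability* if its probability is at least $1-e^{-cN}$. A statement holds *for an exponential time* if, with overwhelming probability, it holds at all times up to $e^{cN}$. In our lower bounds $c>0$ never depends on the schedule.

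### 2.1 Arrays of cells

We will compare the annealing process with simpler ones. A *cell* is a group of $K\in\{1,2\}$ columns, where $K$ divides $N$. Its state is $z=(z^1,\dots,z^y)$ with $z^a\in\{0,1\}^K$. We write $\mathbf 0$ and $\mathbf 1$ for the constant elements of $\{0,1\}^K$.

An *array* consists of $n\le N/K$ cells. In every step each of its sites is selected with probability $1/M$, and with the remaining probability nothing happens. The selected site is updated by (1), with $D$ computed from a deterministic cell energy $e_t:\{0,1\}^K\to\mathbb R$. A single cell of an array is a Markov chain, the *cell chain*, and it is selected with probability $p=K/N$ per step. Unless we say otherwise, arrays start from the uniform distribution.

The cells of an array are dependent, since they compete for the time steps. Nevertheless they concentrate uniformly in time.

**Proposition 2.1.** *Let the cells $Z_1,\dots,Z_n$ of an array be independent at time $0$, and let $f$ take values in $[0,1]$. Then for all $t$ and all $\eta>0$,*
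$$\mathbb P\Big(\Big|\sum_i\big(f(Z_i(t))-\mathbb Ef(Z_i(t))\big)\Big|\ge\eta n\Big)\le2e^{-\eta^2n}.$$

*Proof.* Carlen, Lieb and Loss [3, (1.4)] proved that, for a uniform permutation $\pi$ of $\{1,\dots,d\}$ and functions $f_1,\dots,f_d\ge0$,
$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\big(\mathbb Ef_i(\pi(i))^2\big)^{1/2}.$$
Taking $I=\pi^{-1}(1)$, we get $\mathbb E\prod g_i\le\prod(\mathbb Eg_i^2)^{1/2}$ whenever $I$ is uniform and $g_i\ge0$ depends only on $1_{\{I=i\}}$. Integrating one variable at a time extends this to independent uniform $I_0,\dots,I_{t-1}$ and functions $g_i$ of $(1_{\{I_s=i\}})_{s<t}$.

Let $d=N/K$ and let $I_s$ be the cell selected in step $s$, where values above $n$ mean that nothing happens. Given $(I_s)$ the cells are independent, and the law of cell $i$ depends only on the indicators $1_{\{I_s=i\}}$. Write $S_i=f(Z_i(t))-\mathbb Ef(Z_i(t))$ and take $g_i=\mathbb E[e^{\theta S_i}\mid(I_s)]$. Jensen's inequality and Hoeffding's lemma give
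$$\mathbb Ee^{\theta\sum S_i}\le\prod_i(\mathbb Ee^{2\theta S_i})^{1/2}\le e^{n\theta^2/4}.$$
Now apply Markov's inequality with $\theta=\pm2\eta$. $\square$

### 2.2 Monotonicity

The next statement adapts the usual coupling of attractive spin systems [10] to discrete time.

**Proposition 2.2.** *Let $X$ be the restriction of the annealing process, or of an array, to a set $\Lambda$ of at most $M/2$ sites. Let $Y$ be a Markov chain on $\{0,1\}^\Lambda$ that selects each site with probability $1/M$ and updates it as above, with its own odds $\omega^Y$. Then $Y$ can be constructed from the random choices of $X$ so that the following holds. If $Y(t)\le X(t)$ and $\omega^Y\le\omega^X$ at all sites at time $t$, then $Y(t+1)\le X(t+1)$. The same holds with all inequalities reversed.*

*Proof.* The process $X$ draws one of $M$ labels. Assign to every site of $\Lambda$ its own twin label outside $\Lambda$. If $X$ and $Y$ agree at a site, let $Y$ update it when its label is drawn. If they disagree, let $Y$ update it when its twin is drawn. Use the same $\zeta$ for both processes.

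Given the past, $Y$ selects each site with probability $1/M$, so it has the right law. At a site of agreement the order is preserved because the odds are ordered. At a site of disagreement at most one of the two processes moves. $\square$

We will mostly use the cell energies
$$e^{(g)}(x)=g|x|+J\,1_{\{x_1\ne x_K\}},\qquad g\in\{0,1\},\quad J\ge0.$$
For $K=1$ the second term vanishes. For these energies $\omega$ is nondecreasing in all other sites and nonincreasing in $g$. By Proposition 2.2 the kernels of the cell chain are therefore *monotone*, meaning that they preserve increasing functions. Moreover, raising $g$ at some times makes the chain stochastically smaller.

In continuous time such chains preserve positive correlations, by a theorem of Harris [7]. In discrete time this is false, but the errors do not accumulate.

**Proposition 2.3.** *Let $Z$ be a Markov chain on the states of a cell, started uniformly, with monotone kernels. Assume that each step changes at most one site, and does so with probability at most $p$. Then for all $t$ and all increasing $f,f'$ with values in $[0,1]$,*
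$$\operatorname{Cov}\big(f(Z(t)),f'(Z(t))\big)\ge-1/N.$$
*In particular, if $\mathbb P(Z^a(t)=\mathbf 1)=x$ for all $a$, then any $r$ given replicas all equal $\mathbf 1$ with probability at least $x^r-r/N$.*

*Proof.* The functions $f_s(z)=\mathbb E[f(Z(t))\mid Z(s)=z]$ are increasing. Put $\Delta_s=f_{s+1}(Z(s+1))-f_{s+1}(Z(s))$, and define $f'_s$ and $\Delta'_s$ likewise. By orthogonality of martingale increments, the covariance equals
$$\operatorname{Cov}\big(f_0(Z(0)),f'_0(Z(0))\big)+\sum_{s<t}\mathbb E\operatorname{Cov}(\Delta_s,\Delta'_s\mid Z(s)).$$
The first term is nonnegative by the Harris inequality for product measures.

Now condition on $Z(s)$. Consecutive states are comparable, so $\Delta_s\Delta_s'\ge0$. By Cauchy–Schwarz, $(\mathbb E\Delta_s)^2\le p\,\mathbb E\Delta_s^2$, and hence $(\mathbb E\Delta_s)^2\le2p\operatorname{Var}\Delta_s$. The conditional covariance is thus at least $-p(\operatorname{Var}\Delta_s+\operatorname{Var}\Delta'_s)$.

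For each of the two functions, the expected conditional variances sum to at most $1/4$. This gives the bound $-p/2\ge-1/N$. The last claim follows by induction on $r$. $\square$

Finally we show that without a field, a tied vote cannot be repaired later.

**Proposition 2.4.** *Let $\varphi$ be an increasing $[0,1]$-valued function of the cell state. Assume that it is symmetric in the replicas and that $\varphi(z)+\varphi(\bar z)=1$, where $\bar z$ is the complement of $z$. Suppose the cell energy is $e^{(0)}$ from time $s$ to time $t$, and put $\psi(z)=\mathbb E[\varphi(Z(t))\mid Z(s)=z]$.*

*(a) If at least $y/2$ of the $z^a$ equal $\mathbf 1$, then $\psi(z)\ge1/2$.*

*(b) Let $K=1$ and $y=2\ell+1\ge3$. If $\varphi\ge1/3$ on all states with at least $\ell$ ones, then the same is true of $\psi$.*

*Proof.* The kernels are monotone and commute with complementation and with permutations of the replicas. So $\psi$ inherits the properties of $\varphi$. In (a), $z$ dominates a permutation of $\bar z$, whence $\psi(z)\ge1-\psi(z)$.

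For (b) it suffices to treat one step. We regard $\varphi$ and $\psi$ as functions of the number of ones. In a column with $\ell$ ones every flip is accepted, by (2), and more than half of the flips are births. Since $\varphi(\ell+1)=1-\varphi(\ell)$,
$$\psi(\ell)\ge(1-p)\varphi(\ell)+\tfrac p2(1-\varphi(\ell))\ge\tfrac13.\qquad\square$$

## 3 Influence of the number of replicas

**Theorem 3.1.** *For every $k\ge2$ there are $c,C>0$ such that, for all large $N$ divisible by $4$, there is an energy $E:\Sigma\to\{0,1,\dots,\lfloor CN\rfloor\}$ with the following properties. Its global minima form a connected set $A$ that contains a Hamming ball of radius $cN$, and:*

1. *With $y=k$ there is a schedule under which a replica reaches $A$ within $CN$ steps, with probability at least $1-e^{-cN}$. In this schedule $\beta$ is constant, $\gamma$ is increased at most once, and their values do not depend on $N$.*
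2. *With $y<k$, under every schedule, the probability that any replica reaches $A$ within $e^{cN}$ steps is at most $e^{-cN}$.*
3. *If $k\ge4$ is even, the conclusion of 2 also holds for $y=k+1$.*

The proof occupies the rest of this section.

### 3.1 The energy functions

We will specify a set $A$ and a function $F\ge0$, and put $E=0$ on $A$ and $E=1+F$ elsewhere. Drive the processes for $E$ and for $F$ by the same random choices. They agree until the first one enters $A$, and a move into $A$ that is accepted for $F$ is also accepted for $E$. So we may work with the process for $F$. For part 1 we show that it reaches $A$. For parts 2 and 3 we show that it stays at distance at least $2$ from $A$.

Let $k\ge3$ and $h=\lfloor k/2\rfloor$; the case $k=2$ is treated in Section 3.5. Let $\varepsilon>0$ be small in terms of $k$, and choose
$$K=1,\quad\rho=\tfrac{21}{40}\tbinom{2h}{h}\varepsilon^h\quad\text{for even }k,\qquad\quad K=2,\quad J=2h+2,\quad\rho=\tfrac14\varepsilon^h\quad\text{for odd }k.$$
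Split $\sigma=(u,v)$ into two halves of $n=N/(2K)$ cells each. Let $G(u)=1$ if more than $\varepsilon n$ cells of $u$ equal $\mathbf 1$, and $G(u)=0$ otherwise. Define
$$F(u,v)=\sum_{i=1}^ne^{(1)}(u_i)+\sum_{i=1}^ne^{(G(u))}(v_i),\qquad A=\{(u,v):|v|\le\rho N/2\}.$$
Both halves feel the same field. Once $u$ has made a certain amount of progress, the gate $G$ switches off the field on $v$, which then has to rely on the coupling alone.

Let $U$ be the array of $n$ cells with energy $e^{(1)}$, and put $x_t=\mathbb P(U_1^a(t)=\mathbf 1)$. This number depends on the schedule, but not on $a$.

### 3.2 The case $y=k$

*Proof of part 1 for $k\ge3$.* We use $\gamma=0$ for $T$ sweeps and then $\gamma=\Gamma$ for $T$ sweeps. We choose $\beta$ by
$$\frac{e^{-\beta}}{1+e^{-\beta}}=\varepsilon+\varepsilon^2\quad\text{for even }k,\qquad e^{-2\beta}=4\varepsilon\quad\text{for odd }k.$$
Let $\pi$ be the Gibbs measure of $e^{(1)}$ on $\{0,1\}^K$. Then $\pi(\mathbf 1)\ge\varepsilon+\varepsilon^2$, and the uniform distribution stochastically dominates $\pi$. By monotonicity, $x_t\ge\varepsilon+\varepsilon^2$ throughout the first stage.

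As long as every $u^a$ has more than $\varepsilon n+1$ cells equal to $\mathbf 1$, the whole process is an array with energy $e^{(1)}$. By Proposition 2.1, all gates therefore equal $1$ during the first stage, with overwhelming probability. On this event Proposition 2.2 gives $v\le V$, where $V$ is the array with energy $e^{(1)}$ in the first stage and $e^{(0)}$ in the second. By Proposition 2.1 again, it suffices to show that the expected final fraction of ones in a cell of $V$ is at most a constant smaller than $\rho$.

As $N\to\infty$, the cell chain, with time measured in sweeps, converges to the continuous-time chain that updates each site at rate one. The law of this chain at time $2T$ is continuous in the rates. So we may compute with $\Gamma=\infty$, and choose a large finite $\Gamma$ after $T$.

For large $T$ the second stage starts from a law within $\varepsilon^{h+1}$ of $\pi^{\otimes k}$ in total variation. In this stage, flips that increase $|y-2j_i|$ are accepted and flips that decrease it are rejected.

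If $k=2h$, the column is absorbed in the value of its majority, and ties are broken fairly. It ends in all ones with probability $\frac12\binom{2h}h\varepsilon^h(1+O(\varepsilon))$, which is smaller than $\rho$.

Let $k=2h+1$. Outside an event of probability $O(\varepsilon^{h+1})$, every replica starts the second stage in $\mathbf 0$ or $\mathbf 1$, and at most $h$ of them start in $\mathbf 1$. Until the first birth, the ones die at rate one. The first birth can only occur in a column with exactly $h$ ones. No death has occurred in such a column, so the replica concerned is in state $\mathbf 0$, and the birth is accepted with probability $e^{-\beta J}=(4\varepsilon)^{h+1}$. The expected number of such proposals is at most $2(h+1)/h\le4$. Hence the cell empties except with probability $O(\varepsilon^{h+1})$, which is again smaller than $\rho$.

In both cases a large $T$ completes the proof. $\square$

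### 3.3 The case $y<k$

The gates make the process non-monotone. We get around this by bounding them with a deterministic sequence.

*Proof of part 2 for $k\ge3$.* Fix a schedule. Put $g_t=1$ if $x_t\ge\varepsilon-\varepsilon^2$, and $g_t=0$ otherwise. Now let $V$ be the array with energies $e^{(g_t)}$.

The gate enters $F$ through the term $G(u)|v|$, which is increasing in $u$ and so only lowers the odds at sites of $u$. Proposition 2.2 gives $u(t)\le U(t)$ for all $t$. Proposition 2.1, applied to $U$, then shows that $G(u^a(t))\le g_t$ for all $a$, for an exponential time. A second application of Proposition 2.2 gives $v(t)\ge V(t)$ for an exponential time.

Let $\varphi$ be the fraction of ones in a cell, and put $\mu_t=\mathbb E\varphi(V_1(t))$. The replicas are exchangeable, so $\mathbb E|V^a(t)|=\mu_tN/2$. By Proposition 2.1 it remains to find a constant $\rho'$ with
$$\mu_t\ge\rho'>\rho\quad\text{for all }t\text{ and all schedules.}\tag{3}$$

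Given $t$, let $s\le t$ be minimal with $g_s=\dots=g_{t-1}=0$. Either $s=0$ or $g_{s-1}=1$, and in both cases
$$x_s\ge\varepsilon-2\varepsilon^2.\tag{4}$$
The cell $V_1(s)$ stochastically dominates $U_1(s)$. By Proposition 2.3, at least $r$ of its replicas equal $\mathbf 1$ with probability at least $(1-O(\varepsilon))\varepsilon^r$, for every $r\le y$. From time $s$ to time $t$ its energy is $e^{(0)}$, so Proposition 2.4 applies.

If $k=2h+1$, then $\lceil y/2\rceil\le h$, and part (a) gives $\mu_t\ge(\frac12-O(\varepsilon))\varepsilon^h$. If $k=2h$, we use part (a) for $y\le2h-2$ and part (b) for $y=2h-1$, and obtain $\mu_t\ge(\frac13-O(\varepsilon))\varepsilon^{h-1}$. In both cases (3) holds for small $\varepsilon$. $\square$

### 3.4 The case $y=k+1$

For $y=2h$ and $y=2h+1$ the error of the vote has the same order $\varepsilon^h$. To separate them we need Proposition 2.3 with the sharp constant.

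**Proposition 3.2.** *Let $K=1$, $h\ge2$, $y=2h+1$ and $\theta>0$. For all small $\delta$ and all $N\ge N_0(\delta)$, the following holds for every schedule and every $t$. If the cell chain $Z$ with energy $e^{(1)}$ has $x_t\ge\delta$, then its number of ones $j(t)$ satisfies*
$$\mathbb P(j(t)\ge h)\ge(1-\theta)\binom yh\delta^h.$$

*Proof.* Fix an integer $L$ with $ye^{-L}<\theta/2$. Implied constants may depend on $y$ and $L$, and we take $1/N\le\delta^{h+1}$. We may assume $\mathbb P(j(t)\ge h)\le2^y\delta^h$, since otherwise there is nothing to prove.

During $L$ sweeps the cell is never selected with probability at least $4^{-Ly}$. Hence $\mathbb P(j(s)\ge h)=O(\delta^h)$ for all $s\ge0$ in the window $[t-LM,t]$. This excludes $s=0$, so $t>LM$. By Proposition 2.3 it also gives $\mathbb P(j(s)\ge1)=O(\delta)$ in the window.

Let $b_s$ be the acceptance probability of a birth in an empty column at step $s$. Decomposing according to the last selection of the cell, we find
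$$\mathbb P(j(t)\ge1)\ge4^{-Ly}\sum_{s=t-LM}^{t-1}\mathbb P(j(s)=0)\,\frac{b_s}N.$$
Therefore $B:=M^{-1}\sum_sb_s=O(\delta)$, the sum being over the same steps.

Let $Z'$ agree with $Z$ up to time $t-LM$ and use the odds $\omega=b_s$ at all sites afterwards. By Proposition 2.2, $Z'$ is stochastically smaller than $Z$.

We can also drive both chains by identical random choices. By (2), they can then separate at step $s$ only if the cell is selected and either $j(s)\ge h$, or $j(s)\ge1$ and $\zeta\le2b_s$. The total probability of this is $O(\delta^h+\delta B)=O(\delta^2)$. So each site of $Z'(t)$ carries a one with probability at least $\delta-O(\delta^2)$.

For a set $H$ of $h$ replicas, let $\mathcal A_H$ be the event that all of them carry a one in $Z'(t)$. Proposition 2.3 applies to $Z'$ and yields $\mathbb P(\mathcal A_H)\ge(1-O(\delta))\delta^h$.

A replica $a\notin H$ can carry a one in $Z'(t)$ only if its site is never selected in the window, or is selected at some step $s$ with $\zeta\le b_s$. This event $\mathcal B_a$ has probability at most $e^{-L}+B$. The event $\mathcal A_H$ is determined by the state at time $t-LM$ and the later updates of the sites in $H$. The updates of the $y$ sites can be coupled with independent ones, with failure probability $O(N^{-2})$ per step. Thus
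$$\mathbb P(\mathcal A_H\cap\mathcal B_a)\le(e^{-L}+B)\,\mathbb P(\mathcal A_H)+O(1/N).$$
So the set of ones of $Z'(t)$ is exactly $H$ with probability at least $(1-ye^{-L}-O(\delta))\delta^h$. Summing over $H$ proves the claim. $\square$

*Proof of part 3.* The reduction to (3) and the bound (4) did not use $y<k$. Apply Proposition 3.2 to $U_1(s)$, with $\delta=\varepsilon-2\varepsilon^2$ and $\theta=1/100$. We have $\binom{2h+1}h\ge\frac53\binom{2h}h$ for $h\ge2$, so Proposition 2.4(b) gives
$$\mu_t\ge\frac13\cdot\frac{99}{100}\cdot\frac53\binom{2h}h(\varepsilon-2\varepsilon^2)^h=\Big(\frac{22}{40}-O(\varepsilon)\Big)\binom{2h}h\varepsilon^h.$$
This proves (3). $\square$

### 3.5 Two replicas

A vote between two replicas gains nothing, so here we use the preference for dense regions directly. Split $\sigma$ into $n=N/2$ cells with $K=2$. Let $F$ count the cells equal to $11$, and let $A$ be the set where at least $0.35\,n$ cells equal $00$. The process for $F$ is an array.

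*Proof of Theorem 3.1 for $k=2$.* Let $y=1$, and let $q_t$ and $q'_t$ be the probabilities that a cell equals $00$ and $01$. Both start at $1/4$, and
$$q'_{t+1}=q'_t+\frac{1-(3+e^{-\beta_t})q'_t}N,\qquad q_{t+1}=q_t+\frac{2(q'_t-q_t)}N.$$
By induction $q_t,q_t'\le1/3$ under every schedule. Proposition 2.1 gives part 2.

Now let $y=2$ and $\cosh(2\gamma)=2$. As $\beta\to\infty$, the invariant law of the cell chain concentrates on $\{00,01,10\}^2$, where a pair at Hamming distance $d$ has weight proportional to $2^{-d}$. The first replica then equals $00$ with probability
$$\frac{2}{2+\frac74+\frac74}=\frac4{11}>0.35.$$
The strict inequality persists for large finite $\beta$. It also holds after a large constant number of sweeps, because the limiting continuous-time cell chain is irreducible. Proposition 2.1 gives part 1. $\square$

**Remarks 3.3.** For all these energies a replica can reach $A$ by emptying cells one at a time. Along such a path the energy never rises for even $k$, and it exceeds its starting value by at most $k+1$ for odd $k$. Moving the replicas one after the other, we see that the constant $m$ of [6, Section 3.1] is $0$ for even $k$ and at most $k+1$ for odd $k$, whatever $y$ and $N$ are. The cooling criterion based on $m$ therefore cannot detect the hierarchy.

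Theorem 3.1 concerns the configurations that the replicas visit. An algorithm that forms their majority vote outside the chain is not covered.

## 4 Robustness of the configurations found

We return to Example 1.1. In our notation $E(\sigma)=(|\sigma|-\lfloor\varepsilon N\rfloor)^+$. Let $d_a=|\sigma^a|/N$ be the relative distance of replica $a$ from the centre. The smaller it is, the more weights can be corrupted without leaving the set of minima.

**Theorem 4.1.** *Let $y\ge2$ and $\ell=\lfloor y/2\rfloor$. There are $c_y,C_y>0$ such that the following holds for every fixed $0<\varepsilon<1/4$.*

1. *For every fixed $\gamma\in[0,\infty]$, under the limit law $\overline Q_{\infty,\gamma}$, every $d_a$ converges to $\varepsilon$ in probability as $N\to\infty$.*
2. *There is a schedule with constant $\beta$ under which, after $O(N)$ steps, $\max_ad_a\le C_y\varepsilon^\ell$ with overwhelming probability.*
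3. *Under every schedule, $\min_ad_a\ge c_y\varepsilon^\ell$ for an exponential time.*

In the proof, $X(t)$ denotes the fraction of columns with at least $\ell$ ones.

*Proof of part 1.* For $\gamma=\infty$ the replicas coincide and are uniform on the ball, so the claim is clear. For finite $\gamma$ the limit law is that of i.i.d. columns, conditioned on $(d_a)\in[0,\varepsilon]^y$. The Cramér rate function of $(d_a)$ is continuous, strictly convex and symmetric on $[0,1]^y$, and it vanishes at $(\frac12,\dots,\frac12)$. Its minimizer on $[0,\varepsilon]^y$ is unique, hence lies on the diagonal, and hence equals $(\varepsilon,\dots,\varepsilon)$. $\square$

*Proof of part 2.* Choose $e^{-\beta}/(1+e^{-\beta})=2\varepsilon$ and run $T$ sweeps with $\gamma=0$. As in Section 3.2, with overwhelming probability the replicas stay outside the ball and the process is an array with energy $e^{(1)}$. For large $T$ it ends with $X\le2^{y+1}(2\varepsilon)^\ell$.

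Then run $T$ sweeps with $\gamma=\Gamma$. Call a birth exceptional if it occurs in a column with fewer than $\ell$ ones. By (2), each step produces such a birth with conditional probability at most $2e^{-2\Gamma}$. Consider a column that starts this stage with fewer than $\ell$ ones and has no exceptional birth. It accepts every death, so it keeps a one only at sites that are never selected. The Chernoff and bounded differences inequalities give
$$d_a\le2^{y+1}(2\varepsilon)^\ell+3yTe^{-2\Gamma}+2e^{-T}$$
with overwhelming probability. Choose first $T$ and then $\Gamma$ large. $\square$

*Proof of part 3.* Let $\eta=\kappa\varepsilon^\ell/20$, where $\kappa=\kappa(y)\in(0,1]$ is chosen below. Put $L=\lceil\log(1/\eta)\rceil$ and $\lambda=1-1/M$. Constants $C$ depend only on $y$.

For a set $H$ of replicas, let $d_H$ be the fraction of columns in which all of them carry a one, with $d_\emptyset=1$. Let $b_a(t)$ be the acceptance probability of a birth in replica $a$ in an empty column. At each time it is a nonincreasing function of $d_a$, the same function for all $a$.

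By (1) and (2), every birth in replica $a$ is accepted with probability at least $b_a$. In columns with fewer than $\ell$ ones it is accepted with probability at most $2b_a$, and there every death is accepted. Writing $\mathcal D$ for $M$ times the conditional expected increment, we obtain
$$\mathcal Dd_H\ge\sum_{a\in H}\big(b_a(d_{H\setminus a}-d_H)-d_H\big),\qquad\mathcal DX\ge-\ell X,\qquad\mathcal Dd_a\le2b_a-d_a+X.\tag{5}$$
If $d_a<\varepsilon/2$, replica $a$ accepts every birth in a column with at least $\ell$ ones, so that also
$$\mathcal Dd_a\ge X-2d_a.\tag{6}$$

Define $z_a(s,s)=0$ and
$$z_a(s,t+1)=z_a(s,t)+\frac{b_a(t)(1-z_a(s,t))-z_a(s,t)}M.$$
Then $z_a\le1/2$, so $z_a(s,t)\ge\frac1{2M}\sum_{r=s}^{t-1}\lambda^{t-1-r}b_a(r)$. Also, $z_a$ is nondecreasing in the sequence $b_a$.

The martingale parts of $X$ and of the $d_H$ have increments $O(1/N)$. By Azuma's inequality, for any fixed $\eta'>0$ and for an exponential time, they vary by at most $\eta'$ on every interval of at most $LM$ steps. For small enough $\eta'$ we can therefore integrate (5) with Gronwall's lemma. For $0\le t-s\le LM$ this gives
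$$d_H(t)\ge\prod_{a\in H}z_a(s,t)-\eta,\tag{7}$$
$$d_a(t)\ge\lambda^{t-s}d_a(s)-\eta,\qquad X(t)\ge(1-\ell/M)^{t-s}X(s)-\eta,\tag{8}$$
$$d_a(t)\le\lambda^{t-s}d_a(s)+4z_a(s,t)+\frac1M\sum_{r=s}^{t-1}\lambda^{t-1-r}X(r)+\eta.\tag{9}$$
For (7), note that the products $\prod_{a\in H}z_a$ start below the $d_H$ and satisfy the first system in (5) with equality up to $O(1/M)$. One step of this linear system is given by a matrix with nonnegative entries, so it preserves order.

We may also assume that $X(0)\ge1/3$ and that all $d_a(0)\ge1/3$.

*Step 1.* We claim that
$$\max_ad_a(t)\le Cw,\qquad\text{where } w:=(X(t)+\eta)^{1/\ell}.\tag{10}$$
For $\ell=1$ this is trivial, since $d_a\le X$. Let $\ell\ge2$ and $s_0=\max(0,t-LM)$. By (8), $X(r)\le2e^{\ell(t-r)/M}w^\ell$ for $s_0\le r\le t$. Hence the third term in (9) is at most
$$C\int_0^\infty e^{-\tau}\min(1,e^{\ell\tau}w^\ell)\,d\tau\le Cw.$$
Moreover $\lambda^{t-s_0}\le Cw$. For $s_0>0$ this follows from $e^{-L}\le\eta\le w$, and for $s_0=0$ it follows from $X(0)\ge1/3$.

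Apply (7) to any set $H$ of $\ell$ replicas. Since $d_H\le X$, some replica $a$ has $z_a(s_0,t)\le w$. By (9), $d_a(t)\le Cw$.

Now let $a'$ be a replica with $d_{a'}(t)>d_a(t)$. Take $s\ge s_0$ minimal such that $d_{a'}\ge d_a$ on $[s,t]$. On this interval $b_{a'}\le b_a$, so by (7)
$$z_{a'}(s,t)\le z_a(s,t)\le d_a(t)+\eta.$$
If $s>s_0$, then $d_{a'}(s)=d_a(s)$, because only one site changes per step. In that case $\lambda^{t-s}d_{a'}(s)\le d_a(t)+\eta$ by (8). If $s=s_0$, then $\lambda^{t-s}\le Cw$. In both cases (9) gives $d_{a'}(t)\le Cw$, which proves (10).

*Step 2.* We show that $X(t)\ge\kappa\varepsilon^\ell$. By (10) we can choose $\kappa$ so that $X(t)\ge4\kappa\varepsilon^\ell$ whenever $\max_ad_a(t)\ge\varepsilon/2$.

At any other time $t$, let $s$ be the last earlier time with $\max_ad_a(s)\ge\varepsilon/2$. From $s$ to $t$ no proposal changes the energy. So the process coincides with the array with $K=1$ and energy $e^{(0)}$ that starts from the state at time $s$ and uses the same random choices.

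Apply Proposition 2.4 with $\varphi(j)$ equal to $0$ for $j<\ell$, to $1/2$ for $\ell\le j\le y-\ell$, and to $1$ for $j>y-\ell$. In this array, a column with at least $\ell$ ones at time $s$ has at least $\ell$ ones at time $t$ with probability at least $1/3$. We apply Proposition 2.1 conditionally on the state at time $s$, and take a union bound over all deterministic pairs $s\le t$. For an exponential time we obtain
$$X(t)\ge X(s)/3-\eta\ge\kappa\varepsilon^\ell.$$

*Step 3.* Suppose that $d_a(t)\le\eta$. By (8), $d_a\le6\eta<\varepsilon/2$ during the preceding sweep, which forces $t>M$. Summing (6) over this sweep gives
$$d_a(t)\ge\kappa\varepsilon^\ell-12\eta-\eta=7\eta,$$
a contradiction. So part 3 holds with $c_y=\kappa/20$. $\square$

**Remarks 4.2.** The convergent schedules of [6] lead to the laws in part 1. In this example they end, to leading order, at the least robust minima, for every fixed number of replicas. With four or more replicas and small $\varepsilon$, one abrupt increase of $\gamma$ does much better. Scoping is thus useful here out of equilibrium, although it is useless in the limit. With two or three replicas, no schedule reduces the distance to the centre by more than a constant factor in subexponential time.

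## 5 Conclusion

We have studied what Replicated Simulated Annealing can achieve in less than exponential time when $\beta$ and $\gamma$ are scheduled freely. The gain over Simulated Annealing can be exponential, and so can the gain from each further replica. No fixed number of replicas is therefore adequate for all energies, and passing from an even number $k\ge4$ to $k+1$ can be exponentially harmful. For a ball of minima we have found the best attainable distance to the centre, up to factors that depend only on $y$.

Our energies were chosen to exhibit these effects, and we make no claim about the perceptron with many random patterns. Our lower bounds also leave open the case of schedules that react to the trajectory, and that of a number of replicas growing with $N$.
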